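# Near-Optimal Distributed Sensor Selection in Which Inactive Sensors Never Transmit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors are selected to save energy, yet consensus-based selection makes every sensor transmit many times. We show that, on an ideal broadcast channel with timers, the inactive sensors need not transmit at all, and each active sensor need only announce its regressor once. Consider $m$ sensors with arbitrary regressors in $\mathbb R^n$ and uncorrelated noise, and let OPT be the least number that meets a mean squared error (MSE) target. Suppose the sensors know $m$ and a relative margin $\zeta$ by which the full network beats the target. Our randomized protocol always meets the target, and with high probability it activates $\mathrm{OPT}+O((n+\sqrt{\mathrm{OPT}})\log^4(m/\zeta))$ sensors. Every protocol of this kind needs $\Omega(n)$ extra sensors in the worst case, so the excess is optimal up to logarithmic factors for $\mathrm{OPT}\le n^2$. If the MSE is priced instead of constrained, the square-root term disappears. The results extend to noise from a few common interferers, and provably fail for general neighbor-correlated noise.

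**Index Terms:** Distributed estimation, sensor selection, A-optimal design, timer-based access.

## I. Introduction

We study a network that must estimate a vector from linear measurements, to a prescribed MSE, with as few active sensors as possible. Each sensor knows only its own regressor and has to decide its own status.

Jamali-Rad, Simonetto, Ma and Leus [1] treat this problem through a convex relaxation, SparSenSe, related to that of [2]. Their distributed algorithm, DiSparSenSe, approaches the relaxed optimum within an error floor. Their motives are to save communication and energy and to avoid broadcasting private sensor information. However, every sensor exchanges matrices in every iteration, including the sensors that end up inactive. We ask whether this traffic is necessary. The regressors of the active sensors are needed for estimation anyway. Can the network select nearly optimally if *nothing else is ever sent*?

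A relaxed solution of value $k$ can be rounded centrally [3], [4]. For example, [4, Theorem 1.8] meets the exact target with $k+O(\sqrt{nk}+n)$ sensors. Computing that solution involves all regressors. Timers that let the most useful sensor speak first appear in [5], [6], and [7] studies self-activation for submodular objectives. Timers can also implement greedy selection, but the MSE is not supermodular. The greedy guarantees in [8], [9] depend on conditioning or leverage, and they approximate the error rather than the number of sensors.

The closest work to our randomized protocol is the online thinning method of Pronzato and Wang [10]. It accepts a point when a directional derivative exceeds a threshold, and it is asymptotically optimal for i.i.d. points under density assumptions. Its threshold is learned from rejected as well as accepted points. In our setting the regressors are arbitrary and the rejected ones are never seen. We also borrow the ideas of learning prices online [11], of bounding sampled leverages by a log-determinant [12], and of barrier potentials [13].

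Our contributions, all for the broadcast model of Section II, are as follows.

i) For uncorrelated noise and a known feasibility margin, a randomized protocol meets the exact target with an excess of order $n+\sqrt{\mathrm{OPT}}$, up to logarithmic factors (Theorem 2). For a priced MSE, the expected excess cost is of order $n$, up to logarithmic factors (Theorem 3).

ii) For uncorrelated noise and any feasible target, a deterministic protocol uses at most $48\,\mathrm{OPT}+O(n\log\log 3n)$ sensors (Theorem 1). No condition number of the regressors enters i) or ii).

iii) An excess of $\Omega(n)$ is unavoidable, and deterministic protocols lose a constant factor (Theorem 4).

iv) With $q$ common interferers, Theorems 1 and 2 hold with $n+q$ in place of $n$. An excess of $\Omega(q)$ is then unavoidable.

Section II defines the problem. Sections III and IV treat uncorrelated and correlated noise. Section V gives the complexity and the lower bounds, and Section VI concludes.

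## II. Problem Definition

Sensor $i\in\{1,\dots,m\}$, $m\ge2$, can measure $y_i=a_i^Tx+\nu_i$, where the $a_i$ span $\mathbb R^n$. Outside Section IV, the noise is uncorrelated and normalized to unit variance. For $w\in[0,1]^m$, let

$$|w|=\sum_iw_i,\qquad M(w)=\sum_iw_ia_ia_i^T,\qquad F(M)=\operatorname{tr}(HM^{-1}H^T),$$

with $F(M)=\infty$ for singular $M$. The known matrix $H$ is $I_n$ for the MSE; Section IV uses another choice. We write $F(w)=F(M(w))$ and identify sets with their indicator vectors.

Given a target $\gamma\ge F(\mathbf 1)$, OPT is the least $|S|$ with $F(S)\le\gamma$. We compare against the SparSenSe value

$$k=\inf\{|w|:w\in[0,1]^m,\ F(w)\le\gamma\}\le\mathrm{OPT}.$$

A **silent protocol** proceeds in rounds. In each round, every inactive sensor sets a timer in $[0,\infty]$ by a common rule. The rule may use the sensor's own regressor and coins, common parameters such as $m,n,\gamma$, and the contents and times of earlier announcements. The sensor with the smallest finite timer *announces* its regressor to everyone and becomes active for good. Ties are broken at random or, for deterministic protocols, by a fixed order on regressors. The protocol ends when no timer is finite.

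The output $S$ is thus exactly the set of sensors that ever transmit. A sensor that speaks only to help the network learn is charged in full. A bounded timer that decreases with a local score selects the sensor with the largest score, and silence reveals that nobody qualifies.

Let $\langle X,H\rangle=\operatorname{tr}(XH^T)$ and $\|X\|_M^2=\operatorname{tr}(XMX^T)$. Completing the square gives, for $M\succ0$,

$$2\langle X,H\rangle-\|X\|_M^2=F(M)-\|X-HM^{-1}\|_M^2.\tag{1}$$

In particular, $F$ is convex and nonincreasing. All constants in $O(\cdot)$ are absolute.

## III. Sensor Selection for Uncorrelated Noise

### A. Initialization

For $L\ge1$, call an active set $S$ *$L$-settled* if $M(S)\succ0$ and every inactive sensor has leverage $a_i^TM(S)^{-1}a_i\le1/L$. This property survives further activations, and it implies

$$M(\mathbf 1)\preceq mM(S),\qquad F(S)\le mF(\mathbf 1).\tag{2}$$

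The procedure Init($L$) first activates, $n$ times, the sensor farthest from the span of the active regressors. It then activates the sensor of largest leverage until the set is $L$-settled. The procedure and its analysis adapt those for enclosing ellipsoids in [14], [15].

**Lemma 1.** *Init($L$) activates $O(n(L+\log\log3n))$ sensors.*

*Proof:* Let $d_1,\dots,d_n$ be the first $n$ distances, so that the determinant after $n$ steps is $\prod_jd_j^2$. In the Gram–Schmidt basis, coordinate $j$ of every regressor has modulus at most $d_j$. By Hadamard's inequality, $n$ further steps multiply the determinant by at most $(2n)^n$.

The largest inactive leverage $\ell$ never increases, and each step multiplies the determinant by $1+\ell$. Hence $1+\ell\le2n$ after $2n$ steps.

Suppose a block of $2n$ more steps takes $\ell$ to $\ell'$. The AM–GM inequality bounds the determinant ratio by $(1+2\ell)^n$, so $(1+\ell')^2\le1+2\ell$. This gives $(1+\ell')/2\le\sqrt{(1+\ell)/2}$, so $\ell\le3$ after $O(\log\log3n)$ blocks. From then on it gives $1/\ell'-1/\ell\ge1/(2+\ell')\ge1/5$, so $O(L)$ more blocks suffice. ∎

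### B. Deterministic Algorithm

Define the *residual* of a settled set by

$$\rho(S)=\min\{|w|-|S|:w\in[0,1]^m,\ w=1\text{ on }S,\ F(w)\le\gamma\}.$$

It is at most $k$ and is nonincreasing in $S$. The procedure Greedy activates the sensor that decreases $F$ most, until $F\le\gamma$.

**Lemma 2.** *From a 1-settled set with residual $\rho$, Greedy takes at most $48\rho+1$ steps.*

*Proof:* Label the chosen sensors $0,1,\dots$ in order. Let $M_t$ be the information matrix before step $t$, and put $F_t=F(M_t)$, $X_t=HM_t^{-1}$ and $g_t=F_t-F_{t+1}$. By the Sherman–Morrison formula, every sensor inactive before step $t$ satisfies $\|X_ta_i\|^2\le2g_t$.

Let $w$ attain $\rho$. For any step $T$, apply (1) with $M=M(w)$ and $X=X_T$ to get

$$F_T-\gamma+\sum_{j<T}(1-w_j)\|X_Ta_j\|^2\le2g_T\Big(\rho-\sum_{j<T}w_j\Big).\tag{3}$$

In particular, all gains are positive. Choose $T$ to be a step of smallest gain, and put

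$$h_j=\|X_Ta_j\|^2,\qquad \theta_j=\frac{h_j}{h_j+g_j},\qquad \phi=\frac{F_T-\gamma}{g_T}.$$

There are at most $\phi+1$ steps from $T$ onward. Since $\theta_j\le\min(1,h_j/g_T)\le w_j+(1-w_j)h_j/g_T$, inequality (3) gives $\phi+\sum_{j<T}\theta_j\le2\rho$. It remains to prove $T\le24\sum_{j<T}\theta_j$, which we do in the manner of Hardy's inequality.

For $t<T$, let $G_t=F_t-F_T$. Sums over $j$ now run over $t\le j<T$. The identity $M_t^{-1}-M_T^{-1}=M_t^{-1}(M_T-M_t)M_T^{-1}$ gives

$$G_t=\sum_j(X_ta_j)^T(X_Ta_j)\le\sqrt{2g_t}\sum_j\sqrt{h_j}.$$

Applying (1) with $M=M_t$ and $X=X_T$ gives $\sum_jh_j\le G_t$. Thus the tails $E_t=\sum_j(h_j+g_j)$ satisfy $E_t\le2G_t$, and

$$\sum_j\frac{h_j+g_j}{\sqrt{G_j}}\le\sqrt2\sum_j\frac{E_j-E_{j+1}}{\sqrt{E_j}}\le4\sqrt{G_t}.$$

Since $h_j=(h_j+g_j)\theta_j$, Cauchy–Schwarz yields

$$1\le8g_tG_t^{-3/2}\sum_j\theta_j\sqrt{G_j}.$$

Sum this over $t<T$. Comparing the terms $t<j$ with an integral, and using $g_j\le G_j$, gives $\sum_{t\le j}g_tG_t^{-3/2}\le3G_j^{-1/2}$. The claim follows. ∎

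Lemmas 1 and 2 prove our first guarantee.

**Theorem 1.** *If $F(\mathbf 1)\le\gamma$, then Init(1) followed by Greedy is a deterministic silent protocol with $F(S)\le\gamma$ and $|S|\le48k+O(n\log\log3n)$.*

### C. Randomized Algorithm

A sensor that looks useful now may be made redundant by sensors that have not yet spoken. To remove the constant factor, the network must forecast the information still to come. Random timers make the announcements serve as a sample of it.

**Algorithm 1: One phase.** The inputs are an $L$-settled active set, a start time $t_0\in(0,1/6]$ and a price rule $\lambda(t)>0$. A common clock runs from $t_0$ to $1/2$.

1. *Forecast.* Set $f_j=1$ for the initially active sensors. Every sensor maintains
$$W(t)=\sum_{j\text{ active}}\big(1-(1-t)f_j\big)a_ja_j^T,\qquad X(t)=tHW(t)^{-1}.$$
2. *Decision.* Inactive sensor $i$ computes its score
$$r_i=\lambda\|Xa_i\|^2+L\,a_i^TW^{-1}a_i.$$
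It announces at hazard rate $\mu_i=r_i/(1-t)$ if $r_i\ge1$. Otherwise $\mu_i=0$.
3. *Update.* If $j$ announces at time $t$, everyone sets $f_j=(1-1/r_j)/(1-t)$, using the score just before the announcement.

The matrix $W/t$ is the forecast, and the first term of $r_i$ measures the value of sensor $i$ against it. A sensor with score $r$ speaks $r$ times faster than a marginal one. It therefore enters $W$ with weight $1/r$, which then grows linearly toward one.

The right price is unknown and must also be learned from the announcements. Suppose $F(\mathbf 1)\le(1-\zeta)\gamma$ for a known $\zeta\in(0,1)$, and put

$$\Lambda=\log\frac{16m^3}{\zeta},\qquad L=10^6\Lambda^2,\qquad t_0=\frac{\zeta}{16m^2},\qquad \varepsilon=\frac{\zeta\gamma}{16m}.$$

**Algorithm 2: Selection for an MSE target.**

1. Run Init($L$) and set $K=1$.
2. Run a phase with the price $\lambda=R/u$, where
$$R=Ln+10^3\sqrt{K\Lambda},\qquad u(t)=2\varepsilon+t\gamma-t^2F(W(t)).$$
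*Interrupt* the phase at its $K$-th announcement. Also end it if $u$ falls to $\gamma e^{-13\Lambda}$.
3. Double $K$ if the phase was interrupted. Otherwise replace $K$ by $\max(1,K/2)$. Return to step 2 until $P=\lceil\log_{4/3}m\rceil$ phases have ended without interruption.
4. Run Greedy.

### D. Performance of the Randomized Algorithm

The following is our main result. It and Theorem 3 are proved in Appendix A.

**Theorem 2.** *If $F(\mathbf 1)\le(1-\zeta)\gamma$, Algorithm 2 is a silent protocol that always ends with $F(S)\le\gamma$. With probability at least $1-m^{-2}$,*

$$|S|\le k+O\big(\Lambda^2\sqrt k+n\Lambda^4\big).$$

The number of transmissions is therefore $(1+o(1))\mathrm{OPT}$ whenever $\mathrm{OPT}/(n\Lambda^4)\to\infty$.

The term $\sqrt k$ arises from learning the price. Suppose instead that a price $\lambda>0$ is given, and let $k_\lambda=\inf_{w\in[0,1]^m}(|w|+\lambda F(w))$. Run Init(16), obtaining $S_0$, and put $N_0=m+\lambda F(S_0)$. Then run $\lceil2\log_{4/3}N_0\rceil$ phases with $L=16$, $t_0=1/(3N_0)$ and the constant price $\lambda$.

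**Theorem 3.** *For every $\lambda>0$, this silent protocol satisfies*

$$\mathbb E\big[|S|+\lambda F(S)\big]\le k_\lambda+O\big(n\log^2(m+k_\lambda)\big).$$

## IV. Sensor Selection for Correlated Noise

One source of correlation considered in [1] is a jammer. With $q$ common interferers, the noise covariance is $C_{ij}=\sigma_i^2\delta_{ij}+b_i^Tb_j$, where $\sigma_i>0$ and $b_i\in\mathbb R^q$. Sensor $i$ knows $\tilde a_i=(a_i;b_i)/\sigma_i$ and announces this vector. We use the exact MSE $\operatorname{tr}((A_S^TC_{SS}^{-1}A_S)^{-1})$, where $A_S$ has rows $a_i^T$, $i\in S$. The covariance is restricted before it is inverted; see [16] for this distinction.

**Proposition 1.** *In this model, the bounds of Theorems 1 and 2 hold under the same feasibility assumptions, with $(n,m,k)$ replaced by $(n+q,m+q,\mathrm{OPT})$.*

*Proof:* By the Schur complement and Woodbury formulas, $(A_S^TC_{SS}^{-1}A_S)^{-1}$ is the leading $n\times n$ block of

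$$\Big(\operatorname{diag}(0,I_q)+\sum_{i\in S}\tilde a_i\tilde a_i^T\Big)^{-1}.$$

Take $H=[I_n\ \ 0]$, and add $q$ virtual sensors whose regressors are the last $q$ unit vectors. Everyone simulates them during the deterministic initialization and declares them all active after it. The residual is then at most OPT, and the proofs apply unchanged. ∎

**Proposition 2.** *For every $q$ and every silent protocol that always meets feasible targets, there is an instance with $n=1$, $m=2q$, margin $\zeta=1/2$ and $\mathrm{OPT}=2$ on which $\mathbb E|S|\ge q/8$. Each sensor's noise is correlated with that of only one other sensor.*

*Proof:* Form $q$ pairs. Let $\sigma_i=1$, let $b_i$ be $\sqrt{2q}$ times the $j$-th unit vector in pair $j$, and let $\gamma=1$. In the null instance, pair $j$ has regressors $(s_j,s_j)$, with independent uniform signs. In the hard instance, one uniformly chosen pair has $(s_j,-s_j)$ instead.

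That pair has information 2, whereas any single sensor or other pair has information below $1/(2q)$. So both of its members are necessary, and together they suffice.

Fix all coins and the signs outside pair $j$. Until this pair first speaks, each member behaves independently of its partner's sign. If the pair makes one of the first $N$ announcements under $(s,-s)$, it therefore does so under $(s,s)$ or under $(-s,-s)$.

In the null instance, the probabilities of this event sum over $j$ to at most $N$. The special pair thus speaks among the first $N$ announcements with probability at most $2N/q$. Take $N=\lfloor q/4\rfloor$. ∎

Under the general neighbor-correlated model of [1], a constant fraction of the network may therefore have to transmit even when two sensors suffice.

## V. Complexity Analysis

### A. Communication and Computation

Table I compares the costs for uncorrelated noise. There, $\varphi$ is the number of consensus steps and $N_i$ is the number of neighbors. Between announcements $W$ is affine in $t$, so a sensor stores $O(n^2)$ numbers and evaluates a score in $O(n^3)$ operations.

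**Table I: Communication Comparison**

| Algorithm | Network | Transmitting sensors | Numbers sent by each |
|---|---|---|---|
| DiSparSenSe [1] | Multi-hop | All $m$ | $O(\varphi N_in^3)$ per iteration |
| Silent protocols | Broadcast | Active ones only | $n$, once |

Our model assumes exact timing and real-valued messages. It does not count listening, or the relaying needed to emulate a broadcast over several hops.

### B. Lower Bounds

**Theorem 4.** *Let the noise be uncorrelated and $H=I_n$.*

*(a) Let $k\ge n\ge3$ be integers. Every silent protocol that always meets feasible targets has an instance with $m\le2k$, margin at least $1/(2k)$ and $\mathrm{OPT}=k$ on which $\mathbb E|S|\ge k+n/2000$. For $\lambda=1$, every silent protocol has an instance with $m\le2k$ and optimal cost $2k$ on which its expected cost is at least $2k+n/2000$.*

*(b) There is a $c_0>0$ such that every deterministic silent protocol that meets feasible targets uses at least $(1+c_0)\mathrm{OPT}$ sensors on some instances with $n=2$ and arbitrarily large OPT.*

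*Proof of (a):* Split $\mathbb R^n$ into $\lfloor(n-1)/2\rfloor$ orthogonal planes and one or two lines. Each plane holds three unit regressors at angles $\theta$, $\theta+\pi/2$ and $\theta'$, where all $\theta,\theta'$ are independent and uniform. Call the third one the decoy. Each line holds some number $s\ge1$ of identical regressors of length $1/s$. Choose these numbers so that there are $k$ non-decoys, and set $\gamma=k$.

The non-decoys have MSE exactly $k$, and each decoy lowers it by $1/2$. For any $S$, a plane contributes at least 4 to $|S|+F(S)$, and a line contributes at least $2s$. These bounds sum to $2k$, so $\mathrm{OPT}=k$ and the optimal priced cost is $2k$.

Fix all randomness outside one plane, and run the protocol with that plane's sensors deleted. Each of the three deleted sensors has a first instant at which it would speak, determined by its own regressor and coins. These instants are identically distributed, and the decoy's is independent of the other two. With random tie-breaking, the decoy comes first with probability at least $\int_0^{1/2}(1-2p)\,dp=1/4$. The true execution agrees with the deleted one until that instant. So in this event the decoy is activated, or else $F(S)=\infty$.

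Except with probability $1/8$, the angle $\theta'-\theta$ is at least $\pi/32$ from every multiple of $\pi/2$. In that case a plane with an active decoy contributes $9/2$ if three sensors are active, and at least $4+2\tan^2(\pi/32)$ otherwise. There are at least $n/4$ planes, so

$$\mathbb E[|S|+F(S)]\ge2k+\frac n4\cdot\frac18\cdot2\tan^2\frac\pi{32}\ge2k+\frac n{2000}.$$

Both claims follow by fixing an instance that attains at least this average.

*Proof of (b):* Let $\gamma=1/N$ and let $s=cN$ be an integer, where $c$ is a small constant. Take $10N$ copies of each of the six regressors

$$(1,0),\quad(0,1),\quad(\tfrac12,\pm\tfrac1{\sqrt2}),\quad(\tfrac1{\sqrt2},\pm\tfrac12).$$

Feasibility requires $\operatorname{tr}M\ge4N$, and $\mathrm{OPT}=4N$. Consider the first class to make $s$ announcements. If it is one of the last four, whose squared length is $3/4$, then $|S|\ge4N+s/4$.

Otherwise assume by symmetry that it is $(0,1)$. Keep only $s$ copies each of $(1,0)$ and $(1/\sqrt2,\pm1/2)$, and turn their other copies into $(0,1)$. The history so far is unchanged, since no class has been exhausted.

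Feasibility implies $1/M_{11}+1/M_{22}\le1/N$, and hence $(8M_{11}+2M_{22})/3\ge6N$ by Cauchy–Schwarz. The four listed types contribute $8/3$, $2/3$, $1$ and $3/2$ per sensor to this quantity. Therefore $|S|\ge6N-8s/3+s/3$.

On the other hand, take all $3s$ scarce sensors, and $6N-17s/3$ sensors split evenly between $(1/2,\pm1/\sqrt2)$. Up to rounding, this gives $M=\operatorname{diag}(3N/2+7s/12,\ 3N-7s/3)$, whose MSE is $(1+O(c^2))/N$. Adding $O(c^2N+1)$ more of the latter sensors restores feasibility. Hence $\mathrm{OPT}\le6N-8s/3+O(c^2N+1)$, which proves the claim for small $c$ and large $N$. ∎

## VI. Conclusions

On an ideal broadcast channel, with uncorrelated noise or a few interferers, the announcements of the selected sensors carry enough information to select them almost optimally. The results are worst-case guarantees. The constants in Algorithm 2 are very large, and we have not tested the protocols numerically. We leave open the exact logarithmic factors and the optimal excess for a hard MSE target when $\mathrm{OPT}\gg n^2$.

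## Appendix A: Analysis of the Randomized Algorithms

### A. A Fractional Completion

We follow a fractional selection that contains every announced sensor. It is unknown to the network and is used only in the analysis.

Consider one phase with $L\ge16$, conditioned on the past. Let $S$ be its initial active set and $B=M(S)$. Fix any $w\in[0,1]^m$ equal to one on $S$. Call an inactive sensor *eligible* if $r_i\ge1$. Quantities that describe a jump are evaluated just before it, and $\sum_{\rm ann}$ sums over the announcements so far.

Start with $\omega_i(t_0)=w_i$. While $i$ is eligible, let $\dot\omega_i=\omega_i/(1-t)$. When it announces, multiply $\omega_i$ by $1-1/r_i$. At all other times keep $\omega_i$ constant.

For inactive $i$, the quantity $c_i=(1-t)\omega_i$ is nonincreasing and at most one, so $\omega_i\le2$. For active $j$, it follows that $\omega_j\le f_j$. Define

$$v_i=\begin{cases}1,&i\text{ active},\\c_i,&i\text{ inactive},\end{cases}\qquad \bar c=\sum_{i\text{ inactive}}c_i,\qquad \Omega=\sum_i\omega_ia_ia_i^T,\qquad Z=X-H\Omega^{-1}.$$

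Then $\Omega\succeq B$, $\Omega(t_0)=M(w)$, $|v(t_0)|\le|w|$ and $M(v)\succeq W+(1-t)\Omega$. Let

$$\mathcal E(t)=\int_{t_0}^t\sum_i\mu_ic_i-\sum_{\rm ann}c_i.$$

All rates are bounded in both algorithms, so $\mathcal E$ is a martingale.

**Lemma 3.** *The following hold throughout the phase.*

*(a) There is a $D(t)\ge0$ such that $F(v)\le t^2F(W)+(1-t)F(\Omega)-D$, and $\|Za_i\|^2\le3Dr_i/L$ for eligible $i$.*

*(b) Between announcements,*

$$\frac{d|v|}{dt}+\lambda\frac{d}{dt}\big(t^2F(W)\big)\le\sum_i\mu_ic_i+\lambda\big(F(\Omega)-\|Z\|_\Omega^2\big).$$

*(c) An announcement by $i$ raises $|v|$ by $1-c_i$ and lowers $t^2F(W)$ by $\eta/\lambda$, where $\eta\in[0,1]$ and $\sum_{\rm ann}(1-\eta)\le4Ln\log(m/t_0)$.*

*(d) If the phase reaches $t=1/2$, then $\bar c(1/2)\le\frac34\big(\bar c(t_0)+\mathcal E(1/2)\big)$.*

*Proof:* (a) Put $Y=H(W+(1-t)\Omega)^{-1}$ and

$$D=\|Y-X\|_W^2+(1-t)\|Y-H\Omega^{-1}\|_\Omega^2.$$

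Apply (1) at $Y$ with the matrices $W/t$ and $\Omega$, and average with weights $t$ and $1-t$. This gives

$$F(W+(1-t)\Omega)=t^2F(W)+(1-t)F(\Omega)-D.$$

Writing $Z=(X-Y)+(Y-H\Omega^{-1})$ and using Cauchy–Schwarz gives

$$\|Za_i\|^2\le D\Big(a_i^TW^{-1}a_i+\frac{a_i^T\Omega^{-1}a_i}{1-t}\Big)\le D\,\frac{r_i+2}{L}.$$

(b) An eligible sensor has $\dot c_i=0$ and $\mu_ic_i=r_i\omega_i$. Any other inactive sensor has $\dot c_i=-\omega_i$. Hence

$$\frac{d|v|}{dt}-\sum_i\mu_ic_i=-\sum_{i\text{ inactive}}\omega_i\max(1,r_i).\tag{4}$$

Also,

$$\frac d{dt}\big(t^2F(W)\big)=2\langle X,H\rangle-\sum_{j\text{ active}}f_j\|Xa_j\|^2.$$

Now use $r_i\ge\lambda\|Xa_i\|^2$, $f_j\ge\omega_j$, and (1) with $M=\Omega$.

(c) The matrix $W$ jumps by $a_ia_i^T/r_i$. With $\ell=a_i^TW^{-1}a_i/r_i\le1/L$, Sherman–Morrison gives $\eta=(1-L\ell)/(1+\ell)$, so $1-\eta\le2L\ell$. The jump raises $\log\det W$ by $\log(1+\ell)\ge\ell/2$. Since $W$ increases from $t_0B$ and stays below $mB$ by (2), we have $\sum_{\rm ann}\ell\le2n\log(m/t_0)$.

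(d) By (4), $\bar c(t)\le\bar c(t_0)-\int_{t_0}^t\bar c+\mathcal E(t)$. Use that $\bar c$ is nonincreasing and $1/2-t_0\ge1/3$. ∎

We also need the evolution of $F(\Omega)$. For eligible $i$, put

$$J_i=\frac{\omega_i\|H\Omega^{-1}a_i\|^2}{r_i},\qquad p_i=\frac{\omega_i\,a_i^T\Omega^{-1}a_i}{r_i},\qquad J_i'=\frac{2\omega_i\|Za_i\|^2}{r_i}.$$

Between announcements, $F(\Omega)$ has derivative $-\sum_i\mu_iJ_i$. When $i$ announces, it rises by $\xi_i=J_i/(1-p_i)$. The definitions give

$$p_i\le\frac2L,\qquad\sum_i\mu_ip_i\le2n,\qquad J_i\le\frac4\lambda+J_i',\qquad\sum_i\mu_iJ_i'\le4\|Z\|_\Omega^2.\tag{5}$$

Consequently $\xi_i\le2J_i$, and the net drift of $F(\Omega)$ satisfies

$$\sum_i\mu_i(\xi_i-J_i)\le2\sum_i\mu_ip_iJ_i\le\frac{16n}\lambda+\frac{16}L\|Z\|_\Omega^2.\tag{6}$$

### B. Proof of Theorem 3

Let $\Psi=|v|+\lambda t^2F(W)+\lambda(1-t)F(\Omega)$. By Lemma 3(b), between announcements,

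$$\dot\Psi\le\sum_i\mu_ic_i-\lambda\|Z\|_\Omega^2-\lambda(1-t)\sum_i\mu_iJ_i.$$

An announcement changes $\Psi$ by $(1-\eta)-c_i+\lambda(1-t)\xi_i$. In expectation the terms in $c_i$ cancel. Since $L=16$, the term $-\lambda\|Z\|_\Omega^2$ absorbs the last term of (6). With Lemma 3(c), this gives

$$\mathbb E\Psi(1/2)\le\Psi(t_0)+8n+64n\log(m/t_0).$$

By the choice of $t_0$, $\Psi(t_0)\le|w|+\lambda F(w)+1$. By Lemma 3(a), $\Psi\ge|v|+\lambda F(v)$.

In the first phase, let $w$ minimize $|w|+\lambda F(w)$ subject to $w=1$ on $S_0$. Its cost is at most $k_\lambda+|S_0|$. In each later phase, let $w$ be the final $v$ of the preceding phase. Each phase adds $O(n\log N_0)$ to the expected cost of $v$.

By Lemma 3(d), at the end $\mathbb E\bar c\le m/N_0^2\le1/N_0$. The final active set $S$ is settled, so $M(v)\preceq(1+\bar c)M(S)$. Hence $F(S)\le F(v)+\bar cF(S_0)$, while $|S|\le|v|$. Passing from $v$ to $S$ thus adds at most one to the expected cost.

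Finally, $N_0\le m(1+k_\lambda)$ by (2), and Lemma 1 bounds $|S_0|$. ∎

### C. Proof of Theorem 2

We use a standard exponential martingale bound, in the style of [17].

**Lemma 4.** *Let $\chi_i(t)\in[-1,1]$ be predictable. With probability at least $1-e^{-\Lambda}$, at all times in the phase,*

$$\sum_{\rm ann}\chi_i-\int\sum_i\mu_i\chi_i\le\int\sum_i\mu_i\chi_i^2+\Lambda.$$

*Proof:* The process $\exp\big(\sum_{\rm ann}\chi_i-\int\sum_i\mu_i(e^{\chi_i}-1)\big)$ is a nonnegative martingale starting at one. Apply the maximal inequality and $e^\chi\le1+\chi+\chi^2$. ∎

**Lemma 5.** *Let a phase of Algorithm 2 take $S$ to $S'$, and put $Q=6R\Lambda$. With conditional probability at least $1-3e^{-\Lambda}$,*

$$|S'|+\rho(S')\le|S|+\rho(S)+2Q,$$

*and, unless the phase is interrupted, $\rho(S')\le\frac34\rho(S)+Q$.*

*Proof:* *Step 1: A reference solution with slack.* Let $w$ minimize $|w|-Q\log(\gamma-F(w))$ over the vectors in $[0,1]^m$ that equal one on $S$. Put $\delta=\gamma-F(w)>0$. First-order optimality and the convexity of $F$ give, for every $z\in[0,1]^m$ equal to one on $S$,

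$$|z|\ge|w|-Q+Q\,\frac{\gamma-F(z)}\delta.\tag{7}$$

Taking a $z$ that attains $\rho(S)$, and then $z=\mathbf 1$, yields

$$|w|\le|S|+\rho(S)+Q,\qquad\delta\ge\frac{\zeta\gamma Q}{m+Q}\ge8\varepsilon.\tag{8}$$

We build $v$ and $\Omega$ from this $w$.

*Step 2: The potential.* Lemma 4 with $\chi_i=-1/2$ gives

$$\int\sum_i\mu_i\le2K+4\Lambda\le\frac{6R^2}{10^6\Lambda}.\tag{9}$$

A second application, with $\chi_i=-\Lambda c_i/R$, then gives $\mathcal E\le2R$. Assume both events from now on.

Consider the potential $|v|-R\log u$. By Lemma 3(c), an announcement changes it by

$$1-c_i-R\log(1+\eta/R)\le(1-\eta)-c_i+\frac1{2R}.$$

By (2), $u(t_0)\ge\varepsilon$, and always $u\le\gamma$. Also $\log(\gamma/\varepsilon)\le\Lambda=\log(m/t_0)$. Integrating Lemma 3(b) and adding the jumps gives

$$\begin{aligned}|v|+R\log\frac\gamma u+\int\lambda\big(\gamma-F(\Omega)+\|Z\|_\Omega^2\big)&\le|w|+R\Lambda+4Ln\Lambda+\frac K{2R}+2R\\&\le|w|+Q.\end{aligned}\tag{10}$$

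*Step 3: Bounds while the slack lasts.* Let $\tau$ be the first time at which $F(\Omega)\ge\gamma-\delta/2$. For $t<\tau$, Lemma 3(a) and (8) give

$$\gamma-F(v)\ge u-2\varepsilon+(1-t)(\gamma-F(\Omega))+D\ge u+D.\tag{11}$$

Combining (10), (11) and (7) at $z=v$, we obtain

$$Q\,\frac{u+D}\delta+R\log\frac\gamma u+\int\lambda\|Z\|_\Omega^2\le2Q.$$

All three terms are nonnegative. Hence, before $\tau$,

$$\gamma e^{-12\Lambda}\le u\le2\delta,\qquad D\le2\delta,\qquad\frac1\lambda\le\frac{2\delta}R,\qquad\int\|Z\|_\Omega^2\le24\delta\Lambda.\tag{12}$$

*Step 4: The slack lasts for the whole phase.* The bounds (12) also hold for left limits at $\tau$. By Lemma 3(a) and (5), up to and including $\tau$,

$$J_i'\le\frac{24\delta}L,\qquad\int\sum_i\mu_iJ_i'\le96\delta\Lambda,\qquad\xi_i\le\frac{16\delta}R+2J_i'\le\frac{64\delta}L.$$

Together with (9), these give

$$\int\sum_i\mu_i\xi_i^2\le\frac{512\delta^2}{R^2}\int\sum_i\mu_i+8\cdot\frac{24\delta}L\cdot96\delta\Lambda\le\frac{0.022\,\delta^2}\Lambda.$$

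Apply Lemma 4 a third time, with $\chi_i=\min(1,8\Lambda\xi_i/\delta)$. The truncation has no effect through $\tau$, so

$$\sum_{\rm ann}\xi_i-\int\sum_i\mu_i\xi_i\le0.176\,\delta+\delta/8.$$

By (6) and (12), the accumulated drift of $F(\Omega)$ is at most $16n\delta/R+384\delta\Lambda/L\le0.001\,\delta$.

The process $F(\Omega)$ starts at $\gamma-\delta$, so it stays below $\gamma-0.69\,\delta$ through $\tau$. By the definition of $\tau$, this means that $\tau$ does not occur during the phase.

*Step 5: Conclusion.* Inequalities (10)–(12) therefore hold at the end of the phase. The final $v$ is feasible, equals one on $S'$, and has $|v|\le|w|+Q$. With (8), this proves the first claim.

By (12), the phase does not end because $u$ is small. If it is not interrupted, it reaches $t=1/2$, and Lemma 3(d) gives

$$\rho(S')\le\bar c(1/2)\le\tfrac34\big(\rho(S)+Q+2R\big)\le\tfrac34\rho(S)+Q.\qquad∎$$

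We now finish the proof of Theorem 2, writing $S$ for the final active set. Greedy ensures $F(S)\le\gamma$ in every execution.

Since $K\le2m$ throughout, there are at most $2P+\log_2(2m)\le5m$ phases. Lemma 5 thus holds in all of them with probability at least $1-15me^{-\Lambda}\ge1-m^{-2}$.

The values of $K$ in the interrupted phases sum to at most $|S|$. Each halving of $K$ can be matched to an earlier doubling, so $\sum K\le3|S|+P$ over all phases. There are $O(\Lambda)$ phases, and Cauchy–Schwarz gives

$$\sum Q=O\big(n\Lambda^4+\Lambda^2\sqrt{|S|}\big).$$

By Lemmas 1 and 5, at most $k+O(n\Lambda^2)+2\sum Q$ sensors are active before Greedy. The residual never increases, so after $P$ uninterrupted phases it is at most $1+4\max Q$. By Lemma 2, Greedy adds $O(\max Q)$ sensors. Therefore

$$|S|\le k+O\big(n\Lambda^4+\Lambda^2\sqrt{|S|}\big).$$

This implies $|S|=O(k+n\Lambda^4)$. Substituting that bound on the right proves Theorem 2. ∎
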